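# The Parallel Complexity of Sign-Constrained Least Squares Problems: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the parallel time of sign-constrained least squares problems whose matrix has full column rank and is assembled, with arbitrary connections, from a fixed finite set of rational element matrices. Let $\kappa$ bound the condition number, let $2^{-L}$ be the required accuracy, and let the number of processors be polynomial in the input length, $\kappa$ and $L$. Up to polylogarithmic factors, three times occur. Separable problems take time $1$. If the null space of every element is defined by equations in at most two unknowns, a randomized method based on minimum cuts takes time $L$. In all other cases the accelerated gradient method takes time $\kappa L$. We prove that the exponents in these bounds are optimal for every such set of elements and among all parallel algorithms, provided that Boolean circuits of size $n$ cannot all be reduced to depth $(\log n)^{O(\log\log n)}$. An application to linear programming is given.

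*Key words:* Sign-constrained least squares, Parallel complexity, Condition number, Minimum cut, Sum-check protocol.

## 1. Introduction

Consider the problem

$$\min\ r(x,y)=\tfrac12\|Ax+By-b\|^2\quad \text{s.t. } x\ge0, \tag{1.1}$$

where $M=(A,B)$ has full column rank. It occurs in data fitting, in discretized obstacle and contact problems, and in linear programming. The classical sequential methods are described in [2].

Wei [1] solved (1.1) in parallel by repeatedly minimizing a separable model of $r$; see also [3]. He noted that dropping the coupling terms causes slow convergence, and suggested restoring second-order information. This raises the question of how much parallel time can be saved by any treatment of the coupling.

Nesterov's acceleration gives $L$ correct bits in $O(\kappa(L+\log\kappa))$ parallel iterations [4], where $\kappa$ bounds the ratio of the extreme singular values of $M$. Without sign constraints, polylogarithmic time suffices [5]. Oracle lower bounds such as [6, 7] do not apply to algorithms that see the matrix. Linear programming is P-complete [8], and is also hard to approximate in small space [9], but these results do not determine the dependence on $\kappa$ and $L$.

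In this paper we determine that dependence from the local structure of $M$. Fix a finite set $\Gamma$ of rational matrices, called *elements*. We say that $M$ is *assembled from* $\Gamma$ if it is a stack of blocks $\sqrt w\,G$, each placed in arbitrary distinct columns and padded with zeros. Here $w>0$ is rational, and $G$ is an element or the $1\times1$ matrix $(1)$. An element is *pairwise* if its row space is spanned by vectors with at most two nonzero entries. The result is as follows, with $\tilde O$ hiding polylogarithmic factors.

| Type | Condition on $\Gamma$ | Parallel time |
|---|---|---|
| I | every $G^TG$ is diagonal | $\tilde O(1)$ |
| II | every $G$ is pairwise, and some $G^TG$ is not diagonal | $\tilde O(L)$, randomized |
| III | some $G$ is not pairwise | $\tilde O(\kappa L)$ |

With polynomially many processors, the exponents for types II and III are optimal under the following hypothesis.

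**Hypothesis (S).** *Some sequence of Boolean circuits of size $n$ has no equivalent circuits of depth $(\log n)^{O(\log\log n)}$.*

For type III this excludes $\tilde O(\kappa^{0.99}L^{100})$, $\tilde O(\kappa^{100}L^{0.99})$ and $\tilde O(\kappa+L)$. Hypothesis (S) is much weaker than the usual conjecture that some problem in P needs depth $n^{\Omega(1)}$. Some hypothesis is unavoidable, since all three times are $\tilde O(1)$ if P = NC.

The form of the classification follows Schaefer [10]. Kyng and Zhang [11] found a related boundary for the sequential cost of unconstrained linear systems. Our algorithm combines elementwise preconditioning [12], doubling of variables [13], cut formulations [14, 15] and parallel maximum flow [16].

The lower bound uses the sum-check protocol [17], applied layer by layer as in [18, 19], and the description of games against chance by linear inequalities [20]. Padding with idle steps and iterating a hypothetical speed-up follow [21]. To these we add a sliding window of claims, which controls Euclidean norms, and a weak coupling of subproblems, which produces the factor $L$.

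The algorithm is derived in Section 2 and analyzed in Section 3. Section 4 proves the lower bounds, and Section 5 gives applications.

## 2. Derivation of the Algorithm

Write $z=(x,y)\in R^\nu$, let $Z$ be the feasible cone, and put $Q=M^TM$, $g=M^Tb$. Then (1.1) becomes

$$\min_{z\in Z}\ f(z)=\tfrac12z^TQz-g^Tz. \tag{2.1}$$

Every $g$ arises in this way, from $b=MQ^{-1}g$.

An instance specifies the blocks and their weights, the cone $Z$, a rational vector $g$, a rational $\sigma>0$ and positive integers $\kappa,L$, where $\sigma I\preceq Q\preceq\kappa^2\sigma I$. An *answer* is a point $z\in Z$ with $\|z-z^*\|\le2^{-L}\|z^*\|$, where $z^*$ is the minimizer.

Let $N$ be the length of the instance in bits. An *algorithm* is a family of Boolean circuits of bounded fan-in, one for each $(N,\kappa,L)$, of size polynomial in $N,\kappa,L$. It may use random bits and fail with probability $1/3$. Its *time* is its depth, and $\tilde O$ hides powers of $\log(N\kappa L)$. Constants may depend on $\Gamma$, and logarithms have base 2.

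Scale so that $\sigma=1$, and suppose that all elements are pairwise. For each $G\in\Gamma$ choose a rational $G'$ with the same row space and at most two nonzero entries per row. After scaling $G'$, we have $G^TG\preceq G'^TG'\preceq c\,G^TG$ for an integer $c=c(\Gamma)$. Replacing every $G$ by $G'$ in the assembly gives a Gram matrix $H$ with

$$I\preceq Q\preceq H\preceq cQ. \tag{2.2}$$

At a feasible point $\bar z$ we use the model

$$\varphi(d)=\nabla f(\bar z)^Td+\tfrac12d^THd. \tag{2.3}$$

It retains the coupling up to a constant factor, and we shall see that it can still be minimized in parallel. Let $g^\circ$ be the projection of $g$ on $Z$.

**Algorithm H.** Set $z^0=0$, $\Delta_0=c\|g^\circ\|_1$ and $k=0$. If $g^\circ=0$, return $0$.

(i) Let $d^*$ minimize (2.3), with $\bar z=z^k$, on the box $\{d: z^k+d\in Z,\ \|d\|_\infty\le2\Delta_k\}$. Using one minimum cut, find $d$ in this box with $\|d-d^*\|_H\le\Delta_k/(2c)$.

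(ii) Set $z^{k+1}=z^k+d$ and $\Delta_{k+1}=(1-\frac1{2c})\Delta_k$. Increase $k$ by one and return to (i).

## 3. Convergence Results

We use two known facts. Minimizing a quadratic polynomial in 0–1 variables with nonpositive cross coefficients is a minimum cut problem [15]. A minimum cut with polynomially bounded integer capacities can be found in randomized polylogarithmic time with polynomially many processors [16]. Parallel repetition makes the failure probability exponentially small.

**Lemma 3.1.** *Let $H$ be as above, and let $\varphi(d)=h^Td+\frac12d^THd$ with $h$ rational. The minimizer of $\varphi$ on a rational box in $[-1,1]^\nu$ can be found within distance $\zeta$ by a randomized circuit whose size is polynomial, and whose depth is polylogarithmic, in the length of the data, $\kappa$ and $1/\zeta$.*

*Proof.* On the box, $|(Hd)_i|\le c\kappa^2\nu$. Truncating each $h_i$ to absolute value at most $c\kappa^2\nu+1$ therefore preserves the signs of the partial derivatives, and hence the minimizer.

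The form $d^THd$ is a positive combination of terms $d_i^2$ and $(\alpha d_i+\beta d_j)^2$. For $u,v$ in the box, define $\Psi(u,v)$ from $\varphi$ by replacing $h^Td$ with $h^T(u+v)$, $d_i^2$ with $u_i^2+v_i^2$, and $(\alpha d_i+\beta d_j)^2$ with

$$(\alpha u_i+\beta u_j)^2+(\alpha v_i+\beta v_j)^2\quad\text{if }\alpha\beta<0,$$

$$(\alpha u_i+\beta v_j)^2+(\alpha v_i+\beta u_j)^2\quad\text{if }\alpha\beta>0.$$

By convexity, $\Psi(u,v)\ge2\varphi(\frac{u+v}2)$, with equality when $u=v$.

Divide each side of the box into $q$ equal parts. The Lipschitz constant of $\Psi$ is polynomial, so for a polynomial $q$ the minimum on this grid is at most $2\min\varphi+\zeta^2/2$. Number the grid values of $u_i$ upwards and those of $v_i$ downwards. As a function of these indices $a\in\{0,\dots,q\}$, $\Psi$ has nonnegative square coefficients and nonpositive cross coefficients.

For each index introduce bits $\xi_1,\dots,\xi_q$. Substitute $a=\sum_j\xi_j$ in the linear and cross terms, and replace $a^2$ by $\sum_j(2j-1)\xi_j$. The latter is at least $(\sum_j\xi_j)^2$, with equality when the ones come first. The minimum is thus unchanged.

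Round the coefficients to a common inverse-polynomial unit, so that no value changes by more than $\zeta^2/4$. A minimum cut now gives $u,v$ with $\Psi(u,v)\le2\min\varphi+\zeta^2$. Since $H\succeq I$, the point $(u+v)/2$ is within $\zeta$ of the minimizer. ∎

**Theorem 3.2.** *Problems assembled from $\Gamma$ can be solved in time $\tilde O(1)$ for type I, in randomized time $\tilde O(L)$ for type II, and in time $\tilde O(\kappa L)$ for type III. The last bound holds for every rational positive definite $Q$.*

*Proof.* For type I, $Q$ is diagonal and the solution is explicit.

For general $Q$, use the accelerated projected gradient method from $0$, with step $\kappa^{-2}$ and momentum $(\kappa-1)/(\kappa+1)$. By [4, Theorem 10.42],

$$f(z^k)-f(z^*)\le(1-1/\kappa)^k\left(-f(z^*)+\tfrac12\|z^*\|^2\right).$$

The left side is at least $\frac12\|z^k-z^*\|^2$, and $-f(z^*)=\frac12\|z^*\|_Q^2$. So $O(\kappa(L+\log\kappa))$ iterations suffice.

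For type II, the optimality conditions give $\|z^*\|_Q^2=g^Tz^*\le\|g^\circ\|\,\|z^*\|$ and $|g_i^\circ|\le|(Qz^*)_i|$. Hence

$$\|z^*\|_H\le\Delta_0\le c\nu\kappa^2\|z^*\|.$$

Let $\mathcal T(z)$ be the projection of $z-H^{-1}\nabla f(z)$ on $Z$ in the $H$-norm. By (2.2), $\mathcal T$ contracts this norm by the factor $1-1/c$, and its fixed point is $z^*$.

Suppose $\|z^k-z^*\|_H\le\Delta_k$. Then $\mathcal T(z^k)-z^k$ lies in the box of step (i), so it equals $d^*$. Therefore

$$\|z^{k+1}-z^*\|_H\le(1-1/c)\Delta_k+\Delta_k/(2c)=\Delta_{k+1}.$$

Thus $O(L+\log(\nu\kappa))$ iterations suffice. After dividing $d$ by $2\Delta_k$, step (i) is Lemma 3.1 with $\zeta=1/(4c^2\kappa)$.

Both methods can use exact rational arithmetic, because the lengths of the numbers grow linearly with the iteration count. Each iteration takes time $\tilde O(1)$. ∎

## 4. Lower Bound Results

This section simulates an arbitrary circuit by an instance of (1.1). We encode $d$ layers of the circuit in one subproblem, couple such subproblems, and express the result through the given elements.

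Take a circuit of AND, OR and NOT gates with $n\ge4$ nodes and depth at most $D\le n$. Let $1\le d\le D$ and $m=\max(8,\lceil\log n\rceil)$. Add dummy inputs so that the nodes are indexed by $e\in\{0,1\}^m$. One simultaneous update of all nodes has the form

$$F(\xi)_e=\psi_e(\xi_{e'}+\xi_{e''}),\qquad\psi_e:\{0,1,2\}\to\{0,1\}.$$

Here $e',e''$ are the predecessors of $e$, possibly equal, and an input node copies itself. Applying $F$ at least $D$ times evaluates the circuit. We first encode one bit $o$ of $F^d(\xi)$.

Choose a prime $p$ with $(4m)^4<p\le2(4m)^4$, and let $k$ be the least integer with $p^k\ge(dp)^4$. Put

$$\eta=4m/p,\quad R=dk,\quad T=R(m+2),\quad W=p^5(T+1),\quad\rho=pW.$$

Then $p>2^{20}$, $k\le5+m/5\le m$, $\eta\le p^{-3/4}$ and $R+1\le dp$. Consequently

$$p\eta^2\le\tfrac12,\qquad R\eta^kp^{k/2}\le1,\qquad(R+1)\eta^k\le p^{-2}. \tag{4.1}$$

Over the field $\mathbb F$ with $p$ elements, define $u_0(e)=o$ and

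$$u_i(e)=F^{d-i}(\xi)_{e'}+F^{d-i}(\xi)_{e''},\qquad1\le i\le d.$$

Extend each $u_i$ to a multilinear polynomial on $\mathbb F^m$, so that $u_0\equiv o$. Every $\psi_e$ agrees with a quadratic polynomial. Hence each value of $u_{i-1}$ or $u_i$ is an affine function of the numbers $u_i(e)$ and $u_i(e)^2$, $e\in\{0,1\}^m$, with coefficients independent of $\xi$.

We now define a game of one player against chance. A *position* is $(t,\omega,s)$, where $t$ is the time and

$$\omega=(a_0,a_1,\dots,a_k,\lambda)\in\Omega=(\mathbb F^m)^{k+1}\times\mathbb F,\qquad s=(v_1,\dots,v_k,w)\in\mathbb F^{k+1}.$$

The main part of the game has $R$ rounds. In round $r$, the entry $v_j$ is a *claim* whose true value is

$$v_j^*=u_{\lfloor(r+j-2)/k\rfloor}(a_j).$$

After the last round we use this formula with $r=R+1$. The claims thus concern $u_0$ at the start and $u_d$ at the end.

In round $r$ put $i=\lceil r/k\rceil$. All claims concern $u_{i-1}$ or $u_i$, so

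$$\sum_{j=1}^k\lambda^{j-1}v_j^*=\sum_{e\in\{0,1\}^m}P(e),\qquad P=\gamma+\alpha u_i+\beta u_i^2.$$

The constant $\gamma$ and the multilinear polynomials $\alpha,\beta$ depend on $r,\lambda,a_1,\dots,a_k$, but not on $\xi$. The round has the following $m+2$ steps, in which all random choices are uniform in $\mathbb F$.

(G1) There is a single move. Redraw $\lambda$ and set $w=\sum_j\lambda^{j-1}v_j$.

(G2) For $h=1,\dots,m$, the player chooses a polynomial $\pi$ of degree at most 3 with $\pi(0)+\pi(1)=w$. Then coordinate $h$ of $a_0$ is redrawn, and $w$ becomes the value of $\pi$ there.

(G3) The player chooses $v_0$ with $\gamma+\alpha(a_0)v_0+\beta(a_0)v_0^2=w$. Then $(a_0,\dots,a_k)$ becomes $(a_1,\dots,a_k,a_0)$, and $s$ becomes $(v_2,\dots,v_k,v_0,0)$.

The rounds run from time $t_1=pW$ to time $t_2=t_1+T$. At times $0\le t<t_1$, only positions with $s=s^0=(1,\dots,1,0)$ have a move, which leaves $(\omega,s)$ unchanged. At times $t_2\le t<t_3=t_2+W$, every position has one such idle move. A player without a move before time $t_3$ loses.

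Let $b$ be the indicator vector of the positions with $t>t_2$ and $s=(u_d(a_1),\dots,u_d(a_k),0)$. Then $\|b\|^2=W|\Omega|$. The player wins by reaching such a position at time $t_3$. Let $V$ be the vector of maximal winning probabilities.

**Lemma 4.1.** *For $t_1\le t\le t_2$ and every $\omega$,*

$$\sum_sV(t,\omega,s)^2\le4p^2. \tag{4.2}$$

*If $o=0$, then $V(t_1,\omega,s^0)\le p^{-2}$. If $o=1$, some strategy always wins from $s^0$, and under it $s$ and the move are functions of $(t,\omega)$.*

*Proof.* Call $w$ true after step $h$ of (G2) if it equals

$$\sum_{e\in\{0,1\}^{m-h}}P(a_{0,1},\dots,a_{0,h},e).$$

Use $h=0$ after (G1). If $o=1$, the initial claims are true. The player keeps everything true by choosing the corresponding partial sums of $P$ in (G2), and $v_0=u_i(a_0)$ in (G3). This proves the last assertion.

Suppose a round starts with a false claim. Then (G1) makes $w$ true with probability at most $(k-1)/p$. If $w$ is false before a step of (G2), then $\pi$ differs from the true polynomial, so $w$ becomes true with probability at most $3/p$. If $w$ is false in (G3), the true value of $v_0$ is not a legal move. Hence the new claim is true with probability at most $\eta$.

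Let $j$ be the largest index of a false claim, with $j=0$ if there is none. For $j\ge1$, a round changes $j$ to $j-1$ with probability at most $\eta$. Otherwise the index becomes $k$ or the game is lost. By induction on the number $r'$ of remaining rounds,

$$V\le\eta^j+r'\eta^k$$

at the start of a round, and also at time $t_2$. If $o=0$, the initial index is $k$, and (4.1) gives the second assertion.

From inside a round with $j\ge1$, the next index is again $j-1$ or $k$. Thus $V\le\eta^{j-1}+R\eta^k$ at all times in $[t_1,t_2]$. For fixed $(t,\omega)$, at most $p^{j+1}$ vectors $s$ have index $j$. By the triangle inequality and (4.1),

$$\|V(t,\omega,\cdot)\|\le\Big(p+\sum_{j\ge1}p^{j+1}\eta^{2j-2}\Big)^{1/2}+R\eta^kp^{(k+1)/2}\le\sqrt{p+2p^2}+\sqrt p\le2p.\qquad∎$$

Define a matrix $E$ with one row for each position and one column for each pair of a position and a legal move. The column is the distribution of the next position minus the unit vector of the current position. Then

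$$E^TV\le0. \tag{4.3}$$

The matrix $E$ does not depend on $\xi$, and its entries are multiples of $1/p$ in $[-1,1]$. A column has at most $p+1$ nonzero entries. A position has at most $p^3$ moves and is reached from at most $p^4$ pairs, so a row has at most $2p^4$ nonzero entries. Since $p^k\le p(dp)^4$, the dimensions of $E$ are $2^{O(m\log(dp))}$.

**Lemma 4.2.** *Let $x^*$ minimize $\rho^2\|Ex-b\|^2+\|x\|^2$ over $x\ge0$. Let $S$ be the sum of its entries for moves made at times $t_1-W\le t<t_1$. Then $S\ge0.99W\|b\|^2$ if $o=1$, and $S\le0.01W\|b\|^2$ if $o=0$.*

*Proof.* For $t>t_2$, $V$ agrees with $b$. For $t<t_1$, it equals $V(t_1,\omega,s^0)$ at $s^0$ and vanishes elsewhere.

Let $o=0$. Lemma 4.1 gives

$$\|V\|^2\le\|b\|^2+4p^2(T+1)|\Omega|+pWp^{-4}|\Omega|=(1+5p^{-3})\|b\|^2.$$

By (4.3), $V^T(b-Ex^*)\ge\|b\|^2$, so $\|b-Ex^*\|^2\ge(1-5p^{-3})\|b\|^2$. Comparison with $x=0$ yields $\|x^*\|^2\le5W^2\|b\|^2/p$. The sum $S$ has $\|b\|^2$ terms, and therefore $S\le\sqrt{5/p}\,W\|b\|^2$.

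Let $o=1$. For each $(t,\omega)$, put the weight $\min\{(t+1)/p,\ W,\ t_3-t\}$ on the move of the winning strategy. Every step preserves the uniform distribution of $\omega$. The resulting $x$ therefore satisfies $Ex=b$, except for an error $-1/p$ at each position $(t,\omega,s^0)$ with $t<t_1$. Thus

$$\|Ex-b\|^2=\|b\|^2/p,\qquad\|x\|^2\le t_3W^2|\Omega|\le2\rho^2\|b\|^2/p.$$

It follows that $\|Ex^*-b\|^2\le3\|b\|^2/p$.

Fix $t\in[t_1-W,t_1)$, and let $V'$ be $V$ with all entries at times at most $t$ set to zero. By (4.2), $\|V'\|^2\le3\|b\|^2$. The entries of $E^TV'$ are zero for moves before time $t$, at most 1 at time $t$, and nonpositive afterwards. So the entries of $x^*$ at time $t$ sum to at least

$$V'^TEx^*\ge\|b\|^2-\|V'\|\,\|Ex^*-b\|\ge(1-3/\sqrt p)\|b\|^2.$$

Summing over $t$ completes the proof. ∎

The next lemma joins subproblems in series without multiplying their condition numbers. Let $A_i,C_i,b_i$ be given for $1\le i\le J$, with $C_1=0$ and $\|A_ix\|\ge\|x\|$ for all $x$. Define

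$$\Phi_i(x)=\arg\min_{x'\ge0}\|A_ix'-C_ix-b_i\|,\qquad\hat x_0=0,\quad\hat x_i=\Phi_i(\hat x_{i-1}).$$

Call $i\ge3$ a *reset* if $\Phi_i\circ\Phi_{i-1}$ is constant on the ball of radius $1/10$ about $\hat x_{i-2}$.

**Lemma 4.3.** *Let $K\ge2$ bound all of $\|C_i\|,\|b_i\|,\|\hat x_i\|$, and suppose that any $Y$ consecutive indices contain a reset. Put $\delta=(2K)^{-Y-4}$. Then the matrix of the problem*

$$\min_{X\ge0}\ \sum_{i=1}^J\|A_iX_i-\delta C_iX_{i-1}-\delta^ib_i\|^2 \tag{4.4}$$

*has smallest singular value at least $1/2$, and the solution satisfies $\|\delta^{-i}X_i-\hat x_i\|\le1/10$ for all $i$.*

*Proof.* The subdiagonal part has norm at most $\delta K\le1/2$, which gives the first assertion.

Put $x_i=\delta^{-i}X_i$, $r_i=C_ix_{i-1}+b_i-A_ix_i$ and $r_{J+1}=0$. The objective is $\sum_i\delta^{2i}\|r_i\|^2$. Replacing $x_{i+1},\dots,x_J$ by zero cannot decrease it, so $\|r_{i+1}\|\le K(\|x_i\|+2)$.

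By the optimality conditions, $x_i$ minimizes

$$\tfrac12\|A_ix-C_ix_{i-1}-b_i\|^2+\delta^2r_{i+1}^TC_{i+1}x$$

over $x\ge0$, the last term being absent for $i=J$. Strong convexity gives

$$\|x_i-\Phi_i(x_{i-1})\|\le\delta^2K^2(\|x_i\|+2). \tag{4.5}$$

Let $e_i=\|x_i-\hat x_i\|$, and assume that all earlier errors are at most $1/10$. The map $\Phi_i$ is $K$-Lipschitz, so $\|\Phi_i(x_{i-1})\|\le2K$. Then (4.5) gives $\|x_i\|+2\le8K$, and its right side is at most $\zeta=(2K)^3\delta^2$.

Hence $e_i\le Ke_{i-1}+\zeta$ in general, and $e_i\le(K+1)\zeta$ at a reset. The spacing of the resets gives $e_i\le(2K)^{Y+1}\zeta=\delta\le1/10$, which completes the induction. ∎

We turn to the elements. An *assembled form* is a form $\|Mz\|^2$ with $M$ assembled from $\Gamma$, of any rank. Call $q$ *available* if $q(x)=\min_u\hat q(x,u)$ for an assembled form with $\hat q(0,u)>0$ for $u\ne0$. Call a linear equation $a^Tx=0$ available if $(a^Tx)^2$ is.

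Suppose a system of available equations in $(x,u)$ has at most one solution $u$ for each $x$, and has one exactly when $a^Tx=0$. Then $a^Tx=0$ is available. Indeed, the minimum over $u$ of the sum of squares is a rational semidefinite form with null space $a^\perp$, hence a positive multiple of $(a^Tx)^2$.

**Lemma 4.4.** *Let $\Gamma$ be of type III. Let $M$ have at most $s\ge2$ nonzero entries in each row and column, and let $\|Mx\|\ge\|x\|/2$ for all $x$. Suppose its entries have the form $Uj/2^\ell$ with integers $U,\ell\ge1$ and $|j|<2^\ell$. Then $\|Mx\|^2=\min_u\hat q(x,u)$, where $\hat q$ is assembled from $\Gamma$ with condition number $\kappa\le U(s\ell)^{O(1)}$.*

*Proof.* Take an element $G$ that is not pairwise. Let $\mathcal R$ be its row space, and $\mathcal R_2$ the span of the vectors in $\mathcal R$ with at most two nonzero entries. Choose a rational $v\in\mathcal R\setminus\mathcal R_2$ with smallest support $\mathcal S$. Then $|\mathcal S|\ge3$.

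No nonzero vector of $\mathcal R_2$ is supported in $\mathcal S$, since it could cancel an entry of $v$. It follows, by cancelling an entry again, that every vector of $\mathcal R$ supported in $\mathcal S$ is a multiple of $v$.

Minimizing $\|Gz\|^2$ over the variables outside $\mathcal S$ therefore leaves a positive multiple of $(v^Tz)^2$. To make the minimizer unique, choose a basis among the columns outside $\mathcal S$ and add the squares of the other outside variables. This does not change the minimum, so $v^Tz=0$ is available.

Equations $u=0$ are always available. Setting variables to zero gives an available equation $\alpha x+\beta y+\gamma z=0$ with $\alpha\beta\gamma\ne0$, and its two-term versions. The system

$$\alpha x'+\gamma x=0,\qquad\beta y'+\gamma y=0,\qquad\alpha x'+\beta y'+\gamma z=0$$

makes $z=x+y$ available. Copying, negation and doubling follow. So do the equations $2z=x+\epsilon y$ for $\epsilon\in\{0,\pm1\}$.

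For a nonzero row $a$ of $M$, compute each $a_jx_j/U$ by Horner's rule, using $\ell$ equations of the last kind. Add the results one at a time, and finally require that the sum be zero. Let $q_a(x,u_a)$ be the sum of the assembled forms for these $O(s\ell)$ equations, and let $x_a$ be the restriction of $x$ to the support of $a$.

All equations but the last determine their unknowns successively. A unit error in one equation, or a unit change in one $x_j$, changes each unknown by $O(1)$. The internal variables of each equation belong to one of finitely many fixed forms, which are positive definite in those variables. Thus, for some $K=(s\ell)^{O(1)}$,

$$\|u_a\|^2\le K(q_a+\|x_a\|^2),\qquad(a^Tx/U)^2\le Kq_a,\qquad q_a\le K(\|x_a\|^2+\|u_a\|^2).$$

Moreover $\min_{u_a}q_a=c_a(a^Tx/U)^2$, where $1/K\le c_a\le1$.

Set $\hat q=\sum_aU^2q_a/c_a$. Its minimum over $u$ is $\|Mx\|^2$. The inequalities above give

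$$\|x\|^2\le4\hat q,\qquad\|u\|^2\le K(1+4s)\hat q,\qquad\hat q\le U^2K^2s(\|x\|^2+\|u\|^2),$$

which bound the condition number as claimed. ∎

**Theorem 4.5.** *Let $\Gamma$ be of type III and $1\le d\le D$, or of type II and $d=1$. For every circuit with $n$ nodes and depth at most $D\le n$, there is an instance assembled from $\Gamma$ with*

$$\kappa\le d(\log n)^{O(1)},\quad L\le\frac Dd(\log n)^{O(1)},\quad\log N=O(\log n\,\log(D\log n)). \tag{4.6}$$

*Only $g$ depends on the input bits of the circuit, and it does so affinely. The output is obtained by comparing one fixed coordinate of any answer with a fixed threshold.*

*Proof.* **Type III.** We construct levels for Lemma 4.3. A level with $A_i=I$ computes positive parts of affine functions. It can therefore copy bits, negate them, produce constants, or compute AND as $(u+v-1)_+$.

Let $\chi(u)=(1-2u)_+$. Then $\chi(\chi(u))$ is $0$ for $u\le1/4$ and $1$ for $u\ge1/2$. Two such levels form a reset whenever every incoming value is at most $0.1$ or at least $0.9$.

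The first level holds the input bits, with zeros at the other nodes. We then apply $F^d$ a total of $\lceil D/d\rceil$ times, each time in four stages.

1. From the current bits $\xi$, compute a copy of $b$ for each node. Each entry of $b$ tests at most $k$ linear equations over $\mathbb F$ in $\xi$. This takes $(\log n)^{O(1)}$ layers of gates with fan-in and fan-out at most 2. Follow each layer by a reset.
2. In one level, solve the problems of Lemma 4.2 for all nodes. Each has matrix $\binom{\rho E}{I}$ and right side $\binom{\rho b}{0}$.
3. Form each sum $S$ by adding in pairs. Multiply it by the power of two in $[1,2)/(W\|b\|^2)$.
4. Apply a reset. By Lemma 4.2, the result is exactly $F^d(\xi)$.

We may take $Y=(\log n)^{O(1)}$, and for $K$ a power of two, independent of the input, with $\log K=(\log n)^{O(1)}$. Also $J\le(D/d)(\log n)^{O(1)}$.

The matrix of (4.4) satisfies Lemma 4.4 with $s,\ell=(\log n)^{O(1)}$ and with $U$ the power of two in $(\rho,2\rho]$. Replace the quadratic part of (4.4) by $\hat q$, keep the linear part, and leave the new variables free. The $X$-part of the minimizer is unchanged, and $\kappa\le d(\log n)^{O(1)}$.

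We have $\|X^*\|\le\sum_i\delta^i(K+1)\le1$. Since $\hat q(z^*)\le\hat q(X^*,0)$, it follows that $\|z^*\|\le\kappa$. Taking $L=\lceil J\log(1/\delta)+\log\kappa\rceil+4$ determines $X_J$ within $\delta^J/10$. By Lemma 4.3, the threshold $\delta^J/2$ gives the output bit. The bound on $N$ follows from the dimensions of $E$, and only $b_1$ depends on the input.

**Type II.** Choose a nonzero off-diagonal entry of some $G^TG$. Add sufficiently large multiples of the squares of all other variables, and minimize over them. This leaves an available form $q(x,u)$ in two variables with nonzero cross coefficient. Minimizing $q(x,u)+q(y,u)+u^2$ over $u$ and rescaling shows that $\mu(x^2+y^2)-2xy$ is available for some constant $\mu\ge1$.

Put $\delta=1/(32\mu)$. Let $\Lambda$ be the adjacency matrix of a graph of maximum degree at most 16. Place $\delta$ times the above form on each edge, and fill up the diagonal with squares of weight at least $1/2$. This makes $x^T(I-\delta\Lambda)x$ available with condition number $O(1)$.

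Rewrite the circuit in layers, with fan-out at most 2, distinct predecessors, polynomial size and depth $O(D\log n)$. Let it end in a copy gate. For a node $e$ in layer $i$, let $\iota_e$ and $o_e$ be its fan-in and fan-out.

Introduce a variable $x_{e,a}\ge0$ for each assignment $a$ to the inputs of a gate $e$, and for each value $a$ of an input node $e$. Join $(e',a')$ to $(e,a)$ if $e'$ feeds $e$ and its value under $a'$ agrees with $a$. The degree is at most 16. For gates set

$$g_{e,a}=\delta^i(1-\iota_e-\delta^2o_e).$$

For input nodes, which form layer 0, set $g_{e,a}=\mathbf 1[a\text{ is the input bit}]-\delta^2o_e$.

Let $x^*_{e,a}=\delta^i$ for the assignment that actually occurs, and $x^*_{e,a}=0$ otherwise. A true assignment is adjacent to the true assignments of all neighbouring nodes, so $(I-\delta\Lambda)x^*-g$ vanishes there. A false assignment of a gate misses at least one true predecessor, so the corresponding entry is nonnegative. The entry is also nonnegative at false input values.

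Thus $x^*$ is the minimizer, and $L=O(D\log n)$ suffices to read the output. ∎

**Lemma 4.6.** *Suppose there are $a\in(0,1)$ and $C\ge1$ with the following property. Every circuit with at most $n$ nodes, $n$ large, and depth at most $D\le n$ has an equivalent circuit of depth at most $D^a(\log n)^C$ and size at most $2^{C\log n\log(D\log n)}$. Then (S) is false.*

*Proof.* Put

$$a'=\frac{1+a}2,\quad j=\left\lceil\frac{\log\log n}{\log(1/a')}\right\rceil,\quad\Xi=(2C\log n)^{j+1},\quad\Theta=\Xi^{2C/(1-a)}.$$

For large $n$ we have $\Xi\le n$. Apply the transformation repeatedly while the depth exceeds $\Theta$.

By induction, after $i\le j$ applications the logarithm of the size is at most $(2C\log n)^{i+1}$, and the depth $D_i$ is at most $n^{(a')^i}$. Indeed, an application multiplies the first bound by at most $C\log(n\Xi)\le2C\log n$. Also $D_i>\Theta$ gives $D_{i+1}\le D_i^a\Xi^C\le D_i^{a'}$.

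Since $n^{(a')^j}\le2$, the process stops within $j$ applications, at depth at most $\Theta=(\log n)^{O(\log\log n)}$. ∎

**Theorem 4.7.** *Assume (S), and consider algorithms, as defined in Section 2, for problems assembled from $\Gamma$.*

*(a) For type II, no algorithm has time $\tilde O(\kappa^\alpha L^\beta)$ with $\alpha\ge0$ and $0\le\beta<1$.*

*(b) For type III, no algorithm has time $\tilde O(\sum_i\kappa^{\alpha_i}L^{\beta_i})$, where the sum is finite and the exponents are nonnegative, if some $\theta\in[0,1]$ satisfies $\theta\alpha_i+(1-\theta)\beta_i<1$ for all $i$.*

*Proof.* Apply the supposed algorithm to the instance of Theorem 4.5 with $d=\lceil D^\theta\rceil$, taking $\theta=0$ in case (a). By (4.6), this evaluates the given circuit in depth $D^a(\log n)^{O(1)}$ for some $a<1$, and in size $2^{O(\log n\log(D\log n))}$.

The majority of $O(n)$ independent copies errs with probability less than $2^{-n}$. Some choice of the random bits therefore works for all inputs. Fix that choice and apply Lemma 4.6. ∎

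The choices $\theta=1,0,\frac12$ give the three examples in Section 1. Theorems 3.2 and 4.7 together establish the classification.

## 5. Applications

Algorithm H uses only (2.2) and the two-term structure of $H$. Taking $H=Q$, every problem (1.1) with at most two nonzero entries per row is solved in randomized time $\tilde O(L)$, whatever its coefficients. In contrast, any single row with three or more nonzero entries is an element of type III. Examples are the sum $(1,1,1)$, the second difference $(1,-2,1)$ and the diagonal bar $(1,1,-1,-1)$ of a plane truss.

An element whose null space consists of the constant vectors is pairwise, since differences span its row space. Finite element discretizations of scalar diffusion problems with nodal obstacles, of any fixed order and with finitely many rational element shapes, therefore have the bound $\tilde O(L)$. The stiffness matrix need not be an M-matrix.

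Next consider the linear program

$$\min\ c^Tx\quad\text{s.t. } Ax=\bar b,\ x\ge0. \tag{5.1}$$

Wei [1] treats it by minimizing the residual of its optimality conditions. With regularization and acceleration, this approach has the best possible exponent under the following Euclidean normalization.

**Theorem 5.1.** *Suppose the data of (5.1) are rational, $\|A\|_2\le1$, $\|c\|\le1$, and there are primal and dual solutions $x^*,y^*$ of norm at most 1. With a number of processors polynomial in the input length and $1/\varepsilon$, the optimal value can be found within $\varepsilon$ in time $\tilde O(1/\varepsilon)$. Under (S), time $\tilde O(\varepsilon^{-a})$ is impossible for $a<1$.*

*Proof.* For $0<\tau\le1$, minimize over $x,s\ge0$ and free $y$ the function

$$\|s+A^Ty-c\|^2+\|Ax-\bar b\|^2+(c^Tx-\bar b^Ty)^2+\tau^2\|(x,s,y)\|^2.$$

Here $\kappa=O(1/\tau)$. The minimum is at most $6\tau^2$, so at the minimizer each residual is at most $3\tau$ and $\|(x,s,y)\|\le3$. If $v^*$ is the optimal value of (5.1), then

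$$c^Tx\ge y^{*T}Ax\ge v^*-3\tau,\qquad c^Tx\le x^{*T}A^Ty+3\tau\le v^*+6\tau.$$

Theorem 3.2, with $\tau=\varepsilon/7$ and $L=O(\log(1/\tau))$, gives the upper bound.

For the lower bound, take the game with $d=D$, and restrict $E$ to the positions and moves between times $t_1$ and $t_2$. Call this matrix $E_0$. Let $e_0$ indicate the positions $(t_1,\omega,s^0)$, and let $b_0$ indicate the winning positions at time $t_2$. Consider

$$\max\ b_0^Tx'\quad\text{s.t. } x'-E_0x=e_0,\quad x,x'\ge0.$$

The restriction of $V$ is dual feasible. Start an optimal strategy at a uniform $\omega$. Its move and stopping probabilities, multiplied by $|\Omega|$, give a primal point of the same value, so both points are optimal.

For each $(t,\omega)$ the primal entries sum to at most 1. Together with (4.2), this bounds both norms by $X=\lceil2p\sqrt{(T+1)|\Omega|}\,\rceil$. The absolute row and column sums of $E_0$ are at most $2p^4$ and $2$, so the constraint matrix has norm at most $3p^2$.

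The optimal value is $|\Omega|$ if $o=1$, and at most $p^{-2}|\Omega|$ otherwise. Normalizing the matrix and both solutions divides these values by $3p^2X^2$, and makes the cost vector have norm at most 1. An accuracy $\varepsilon=1/(D(\log n)^{O(1)})$ therefore determines $o$. The proof of Theorem 4.7 now applies. ∎

These results have three limitations. The number of processors in Algorithm H is a polynomial of high degree. The lower bounds connect the elements freely, so they say nothing about a prescribed mesh. Finally, the reduction for type III has quasi-polynomial size, so it does not exclude time bounds that contain a positive power of $N$.

## References

[1] Z.-L. Wei, Subspace search method for a class of least squares problem, *J. Comput. Math.*, **18** (2000), 133–140.

[2] C.L. Lawson, R.J. Hanson, Solving Least Squares Problems, Prentice-Hall, 1974.

[3] O.L. Mangasarian, Parallel gradient distribution in unconstrained optimization, *SIAM J. Control Optim.*, **33** (1995), 1916–1925.

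[4] A. Beck, First-Order Methods in Optimization, SIAM, 2017.

[5] L. Csanky, Fast parallel matrix inversion algorithms, *SIAM J. Comput.*, **5** (1976), 618–623.

[6] J. Diakonikolas, C. Guzmán, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.

[7] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[8] D. Dobkin, R.J. Lipton, S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.*, **8** (1979), 96–97.

[9] Y.T. Kalai, R. Raz, O. Regev, On the space complexity of linear programming with preprocessing, *Proc. ITCS*, 2016.

[10] T.J. Schaefer, The complexity of satisfiability problems, *Proc. STOC*, 1978.

[11] R. Kyng, P. Zhang, Hardness results for structured linear systems, *Proc. FOCS*, 2017.

[12] E.G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, *SIAM J. Numer. Anal.*, **46** (2008), 3264–3284.

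[13] D.S. Hochbaum, N. Megiddo, J. Naor, A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Math. Programming*, **62** (1993), 69–83.

[14] H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Trans. Pattern Anal. Mach. Intell.*, **25** (2003), 1333–1336.

[15] J.-C. Picard, H.D. Ratliff, Minimum cuts and related problems, *Networks*, **5** (1975), 357–370.

[16] R.M. Karp, E. Upfal, A. Wigderson, Constructing a perfect matching is in random NC, *Combinatorica*, **6** (1986), 35–48.

[17] C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, *J. ACM*, **39** (1992), 859–868.

[18] L. Fortnow, C. Lund, Interactive proof systems and alternating time-space complexity, *Theoret. Comput. Sci.*, **113** (1993), 55–73.

[19] S. Goldwasser, Y.T. Kalai, G.N. Rothblum, Delegating computation: interactive proofs for Muggles, *J. ACM*, **62** (2015), Article 27.

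[20] A. Condon, Computational Models of Games, MIT Press, 1989.

[21] A.W. Harrow, A. Hassidim, S. Lloyd, Quantum algorithm for linear systems of equations, *Phys. Rev. Lett.*, **103** (2009), 150502.
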